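\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Polynomial Pareto Covers for Multiobjective\\ $f$-Divergence Optimization: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximating the Pareto front of $m$ objectives generally takes exponentially many solutions. We determine when this cost disappears for fitting one distribution to $m$ targets in an $f$-divergence. If the integrand satisfies a relaxed triangle inequality, then $m^{k(f,\eps)}$ Tchebycheff preferences, chosen from the targets alone, give a $(1+\eps)$-approximation of the whole front. This holds on any sample space and for every closed model family, convex or not. For every other nonaffine convex $f$ and every constant factor, some family needs $\binom m{\lfloor m/2\rfloor}$ solutions. When $0<f''(1)<\infty$, the polynomial case is exactly that of bounded divergences. The optimal worst-case exponent is $\Theta(\eps^{-2})$ for Jensen--Shannon, Hellinger, and total variation, and $\Theta(\eps^{-\max\{2,2/(1+\alpha)\}})$ for forward $\alpha$-divergences with $|\alpha|<1$. In the polynomial case, if mixtures of models are allowed, it suffices to solve weighted sums whose number of targets is independent of $m$. For KL over all distributions, a factor $c>1$ with fixed additive slack takes $\exp(m^{1/c+o(1)})$ solutions in the worst case in the forward orientation, and $\exp(\Omega(m))$ in the reverse. The upper bounds count scalarized problems, each of which must be solved to near-global optimality.
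\end{abstract}

\tableofcontents

\section{Introduction}

A model distilled from many teachers, or fitted to many populations, has one objective per target. For targets $P_1,\ldots,P_m$ and a family $\M$ of distributions, the problem is
\begin{equation}
\min_{Q\in\M}\bigl(F_1(Q),\ldots,F_m(Q)\bigr),\qquad F_i(Q)=D_f(P_i\|Q).
\label{eq:moo}
\end{equation}
\citet{tang2026} use $\alpha$-barycenters to accelerate one weighted sum of these objectives, with experiments up to $m=300$. They prove stationarity for a fixed preference and leave coverage of the Pareto front aside. Coverage appears out of reach for large $m$, since general bounds on approximate Pareto sets are exponential in $m$ \citep{py2000,compton2026}. We ask for which $f$ this growth is real, and answer the question for all convex generators.

The key idea is to measure a model from its nearest target $R$. Under a relaxed triangle inequality, convexity of $f$ makes
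$D_f(P\|Q)-D_f(P\|R)-D_f(R\|Q)$
nearly an inner product of a function of $P$ with a function of $Q$. The norms of the two factors are controlled by the two subtracted terms. All $m$ objective values can then be predicted, to small relative error, from the indices of a bounded number of targets.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{A dichotomy for all generators.}
Either every closed family has a $(1+\eps)$-cover of size polynomial in $m$, for each fixed $\eps$, or some finite families need exponential size for each constant factor. Two elementary inequalities on $f$ decide which case holds (Proposition~\ref{prop:criterion} and Theorem~\ref{thm:dichotomy}). The polynomial bound does not depend on the sample space, the parameter dimension, or the range of the objectives.
\item \textbf{The optimal exponent.}
We determine the worst-case degree of the polynomial, up to a constant factor, for Jensen--Shannon (JS), Hellinger, total variation, and all bounded $\alpha$-divergences (Theorem~\ref{thm:degree}).
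\item \textbf{Coverage from few-target problems.}
In the polynomial case, near-minimizers of weighted sums with boundedly many targets suffice, provided that they may be mixed (Theorem~\ref{thm:sparse}).
\item \textbf{An intermediate regime for KL.}
Over all distributions and with fixed additive slack, forward KL has stretched-exponential covers, while reverse KL needs exponential ones (Theorem~\ref{thm:kl}).
\end{enumerate}

\paragraph{Organization.}
Sections~\ref{sec:problem}--\ref{sec:related} give the definitions and earlier work. Sections~\ref{sec:factor}--\ref{sec:guarantees} contain the factorization, the construction, and the coverage theorems. Section~\ref{sec:kl} treats KL. The estimates on generators are proved in the appendices.

\section{Problem formulation}
\label{sec:problem}

All distributions have positive densities with respect to a measure $\mu$. The generator $f:(0,\infty)\to\R$ is convex and not affine, with $f(1)=0$. Subtracting a multiple of $u-1$, we assume $f'(1-)+f'(1+)=0$, so $f\ge0$. No smoothness is assumed unless stated. Write
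\[
\varphi(p,q)=qf(p/q),\qquad D(P,Q)=D_f(P\|Q)=\int\varphi(p,q)\dd\mu .
\]
The function $\varphi$ is convex and homogeneous of degree one. The reverse orientation of~\eqref{eq:moo} is the forward orientation for $uf(1/u)$, so it needs no separate treatment. Put $f'(\infty)=\lim_{u\to\infty}f(u)/u$. The divergence is \emph{bounded} if $f(0+)+f'(\infty)<\infty$.

\begin{definition}[Pareto cover]
For $c\ge1$, a set $\mathcal C$ of distributions is a \emph{$c$-cover} of $\M$ if for each $Q\in\M$ some $Q'\in\mathcal C$ satisfies $F_i(Q')\le cF_i(Q)$ for all $i$.
\end{definition}

A cover represents every Pareto-optimal model, including those that minimize no weighted sum. Call $\M$ \emph{closed} if each $F_i$ whose infimum over $\M$ is zero attains it. Without this condition no finite cover inside $\M$ exists, even for $m=1$.

Let $N_f(m,c)$ be the worst-case size of the smallest $c$-cover contained in $\M$, over all sample spaces, $m$-tuples of targets, and closed families. Define the \emph{degree}
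\[
\deg_f(\eps)=\limsup_{m\to\infty}\frac{\log N_f(m,1+\eps)}{\log m}.
\]
A preference $\lambda$ in the simplex $\Delta_m$ defines the weighted-sum and Tchebycheff scalarizations
\[
F_\lambda(Q)=\sum_i\lambda_iF_i(Q),\qquad T_\lambda(Q)=\max_i\lambda_iF_i(Q).
\]
The constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $f$ unless a subscript says otherwise. For $s\ge2$, write $s'=s/(s-1)$.

\section{Related work}
\label{sec:related}

\paragraph{Distribution matching.}
\citet{zhang2025} describe the KL Pareto sets of exponential families. \citet{tang2026} allow general smooth $f$ and restricted families, and exploit exact aggregation of $\alpha$-divergences. The question studied here concerns the size of a finite set that represents all preferences at once.

\paragraph{Approximate Pareto sets.}
For $m$ fixed and objective values in $[2^{-L},2^L]$, \citet{py2000} obtain $(1+\eps)$-covers of size $O((L/\eps)^{m-1})$. \citet{compton2026} remove the dependence on the range for convex problems, with a bound that remains exponential in $m$. \citet{helfrich2023} study which scalarizations produce covers. \citet{dy2008} relate weighted sums to covers by convex combinations, and \citet{kim2026} construct portfolios for all linear preferences. The few-for-many approach \citep{lin2024} asks that each objective be served by some solution. A cover must instead match all objectives of a given model with a single solution.

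\paragraph{Hilbertian divergences and nets.}
JS and several related divergences are squared Hilbert distances with Fourier feature maps \citep{fuglede2004,vedaldi2012,abdullah2016}. \citet{zhang2002} derives sup-norm covering numbers of linear classes from mistake bounds such as those of \citet{grove2001}. Lemma~\ref{lem:net} is this known argument. For Hilbertian divergences, the two ingredients directly give polynomial covers with \emph{additive} error. We obtain relative error, for generators that need not be Hilbertian, together with converses.

\paragraph{Scales and sampling.}
Our treatment of gaps between distance scales follows an idea used for approximate Voronoi diagrams \citep{harpeled2001}. The sampling step in Theorem~\ref{thm:sparse} extends the centroid lemma of \citet{inaba1994}. \citet{ackermann2010} prove related sampling results for Bregman divergences that are comparable to a Mahalanobis distance.

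\section{Three-point factorizations}
\label{sec:factor}

\subsection{Tame generators}

\begin{definition}
The generator $f$ is \emph{tame} if, for some $\kappa\ge1$,
\begin{equation}
\varphi(p,r)\le\kappa\{\varphi(p,q)+\varphi(r,q)\}\qquad\text{for all }p,q,r>0.
\label{eq:tame}
\end{equation}
\end{definition}

Taking $q=p$ gives $\varphi(p,r)\asymp\varphi(r,p)$. Hence $D$ satisfies the triangle inequality up to a constant, with its arguments in any order. Tameness does not depend on the orientation.

\begin{proposition}[Criterion]
\label{prop:criterion}
The generator $f$ is tame if and only if
\begin{equation}
f(u)\lesssim uf(1/u)\quad(u>0),\qquad f(1-2t)\lesssim f(1-t)\quad(0<t<1/2).
\label{eq:criterion}
\end{equation}
In that case the divergence is bounded and $f$ vanishes only at one. Set $\omega(t)=f(1-t)$ for $0\le t<1$ and $\omega(t)=tf(0+)$ for $t\ge1$. Then $\omega(t)/t$ is nondecreasing, and
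\begin{equation}
\omega(2t)\lesssim\omega(t),\qquad f(u)\asymp\omega(|u-1|),\qquad
\varphi(p,q)\asymp M\omega\Bigl(\frac{|p-q|}M\Bigr)\lesssim|p-q|,
\label{eq:omega}
\end{equation}
where $M=\max\{p,q\}$.
\end{proposition}

Suppose that $f(u)\asymp|u-1|^\gamma$ near one for some $\gamma\ge1$, as happens when $0<f''(1)<\infty$. Then~\eqref{eq:criterion} is equivalent to boundedness. Thus JS, total variation, and the $\alpha$-divergences with $|\alpha|<1$ are tame, while KL and $\chi^2$ are not. The generators $(u-2)_+$ and $(u-1)_+^2/u$ give bounded divergences that are not tame.

Convexity upgrades~\eqref{eq:tame} to an inequality with leading constant arbitrarily close to one.

\begin{lemma}[Relative continuity]
\label{lem:continuity}
If $f$ is tame and $0<\eps<1$, there is $C_\eps$ such that, for all $p,p',q>0$,
\begin{align*}
|\varphi(p,q)-\varphi(p',q)|&\le\eps\varphi(p',q)+C_\eps\varphi(p,p'),\\
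|\varphi(q,p)-\varphi(q,p')|&\le\eps\varphi(q,p')+C_\eps\varphi(p,p').
\end{align*}
\end{lemma}

Appendix~\ref{app:tame} proves both statements.

\subsection{The factorization theorem}

\begin{definition}
Fix exponents $s_1=2$ and $s_2=s\ge2$ that depend only on $f$. For $K\ge1$, the generator has an \emph{$(\eps,K)$-factorization} if every distribution $R$ admits maps $A_j$ and $B_j$, into real spaces $L^{s_j}$ and $L^{s_j'}$ over a common measure for each $j$, such that for all $P,Q$,
\begin{gather}
\Bigl|D(P,Q)-D(P,R)-D(R,Q)-\sum_{j=1}^2\inner{A_j(P)}{B_j(Q)}\Bigr|\le\eps\{D(P,R)+D(R,Q)\},
\label{eq:factor}\\
\norm{A_j(P)}_{s_j}\le K\,D(P,R)^{1/s_j},\qquad \norm{B_j(Q)}_{s_j'}\le D(R,Q)^{1/s_j'}.
\label{eq:norms}
\end{gather}
\end{definition}

The second pairing is needed only for sharp exponents.

\begin{theorem}[Factorization]
\label{thm:factor}
A tame generator has an $(\eps,K)$-factorization for each $\eps\in(0,1)$, with $K=K(f,\eps)$ and $A_2=B_2=0$.
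\end{theorem}

\begin{proof}
Put $X(p,q)=\varphi(p,q)-\varphi(p,1)-\varphi(1,q)$. By homogeneity,
\[
\varphi(p,q)-\varphi(p,r)-\varphi(r,q)=rX(p/r,q/r).
\]
It suffices to find $a,b:(0,\infty)\to\ell^2$ with
\begin{equation}
|X(p,q)-\inner{a(p)}{b(q)}|\lesssim\eps\{f(p)+f(q)\},\qquad
\norm{a(p)}^2\lesssim f(p),\qquad\norm{b(q)}^2\lesssim_\eps f(q).
\label{eq:scalar}
\end{equation}
Indeed, $A_1(P)=\sqrt r\,a(p/r)$ and $B_1(Q)=\sqrt r\,b(q/r)$ in $L^2(\mu;\ell^2)$ then work, after rescaling $\eps$ and moving a constant factor from $B_1$ to $A_1$. Since $X(1,q)=X(p,1)=0$, we may set $a(1)=b(1)=0$.

Choose $\theta\in(0,1/2]$ with $(1+C_\eps)\theta\le\eps$, where $C_\eps$ comes from Lemma~\ref{lem:continuity}. Partition $(0,\infty)\setminus\{1\}$ into the cells
\[
\{p>0:(1+\theta)^n\le\pm(p-1)<(1+\theta)^{n+1}\},\qquad n\in\mathbb Z,
\]
and call $n$ the level of the cell. Fix a point $p_I$ in each nonempty cell $I$. Write $I(p)$ for the cell of $p$ and $\hat p=p_{I(p)}$.

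\emph{Rounding.} We have $|p-\hat p|\le\theta|p-1|$ and $f(\hat p)\asymp f(p)$. We claim that $\varphi(p,\hat p)\lesssim\theta f(p)$. If $|p-1|\le1/2$, then $\max\{p,\hat p\}\ge1/2$, so Proposition~\ref{prop:criterion} gives
\[
\varphi(p,\hat p)\lesssim\omega(2|p-\hat p|)\lesssim\theta\,\omega(|p-1|).
\]
Otherwise $\varphi(p,\hat p)\lesssim\theta|p-1|\lesssim\theta f(p)$. Now apply Lemma~\ref{lem:continuity} to each term of $X$, one argument at a time. Together with $\varphi(p,q)\lesssim f(p)+f(q)$, this gives
\begin{equation}
|X(p,q)-X(\hat p,\hat q)|\lesssim\eps\{f(p)+f(q)\}.
\label{eq:round}
\end{equation}

\emph{Distant levels.} Choose an integer $J$ with $(1+\theta)^J\ge1/\theta$. Suppose that the level of $q$ exceeds that of $p$ by more than $J$. Then $|p-1|\le\theta|q-1|$, so $f(p)\lesssim\theta f(q)$. Lemma~\ref{lem:continuity} gives
\[
|X(p,q)|\le|\varphi(p,q)-\varphi(1,q)|+f(p)\le\eps\varphi(1,q)+(1+C_\eps)f(p)\lesssim\eps f(q).
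\]
In the opposite case, the second inequality of the lemma gives $|X(p,q)|\lesssim\eps f(p)$.

\emph{Nearby levels.} Let $(e_I)$ be orthonormal vectors indexed by the cells. Define
\[
a(p)=\sqrt{f(\hat p)}\,e_{I(p)},\qquad b(q)=\sum_I\frac{X(p_I,\hat q)}{\sqrt{f(p_I)}}\,e_I,
\]
where the sum is over cells whose level is within $J$ of that of $q$. It has at most $4J+2$ terms. For each of them, \eqref{eq:omega} gives $f(p_I)\asymp_\eps f(q)$, and hence $|X(p_I,\hat q)|\lesssim_\eps f(q)$. This proves the norm bounds in~\eqref{eq:scalar}. The inner product $\inner{a(p)}{b(q)}$ equals $X(\hat p,\hat q)$ for nearby levels and zero for distant levels. The error bound follows from~\eqref{eq:round} and the preceding step.
\end{proof}

\subsection{Explicit constants}

\begin{assumption}[Power tails]
\label{ass:tails}
The generator is $C^3$, $f''(1)>0$, and for some $\beta,\gamma>0$,
\[
|u^2f''(u)|+|u^3f'''(u)|\lesssim
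\begin{cases}u^\gamma,&u\le1,\\ u^{1-\beta},&u\ge1.\end{cases}
\]
\end{assumption}

JS has $f''(u)=1/\{u(1+u)\}$, so $\beta=\gamma=1$. In the convention of \citet{tang2026}, the $\alpha$-divergence has $u^2f''(u)=u^{(1-\alpha)/2}$. For $|\alpha|<1$ it satisfies the assumption with $\beta=(1+\alpha)/2$. The case $\alpha=0$ is a multiple of the squared Hellinger distance.

\begin{proposition}[Cost of factorization]
\label{prop:cost}
Under Assumption~\ref{ass:tails}, $f$ is tame. For $0<\eps<1$ it has an $(\eps,K)$-factorization with $K\lesssim1$ if $\beta>1/2$, and with $K^2\lesssim\eps^{2-1/\beta}$ if $\beta<1/2$. Total variation and the squared Hellinger distance have factorizations with $K\lesssim1$.
\end{proposition}

The proof, in Appendix~\ref{app:cost}, expands $f$ in $\alpha$-generators of complex order.

\section{Constructing the preferences}
\label{sec:algorithm}

\subsection{Nets from mistake bounds}

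For $\Phi(w)=\norm w_s^2/2$ on real $L^s$, with $s\ge2$, we use the standard smoothness inequality \citep{ball1994}
\begin{equation}
\Phi(w+x)\le\Phi(w)+\inner x{\nabla\Phi(w)}+\tfrac{s-1}2\norm x_s^2 .
\label{eq:smooth}
\end{equation}

\begin{lemma}[\citealp{zhang2002}]
\label{lem:net}
Let $x_1,\ldots,x_m$ lie in the unit ball of $L^s$, and let $\eps>0$. There is $V\subset\R^m$ of size at most $(2m+1)^{\lceil(s-1)/\eps^2\rceil}$ such that every $b$ in the unit ball of $L^{s'}$ satisfies $\max_i|\inner{x_i}b-v_i|\le\eps$ for some $v\in V$.
\end{lemma}

\begin{proof}
Put $h=\eps/(s-1)$. Let $V$ consist of the vectors $(\inner{x_i}{\nabla\Phi(w)})_i$, where $w$ is a sum of at most $\lceil(s-1)/\eps^2\rceil$ terms $\pm hx_i$. Given $b$, start at $w=0$. While some $x\in\{\pm x_i\}$ has $\inner x{b-\nabla\Phi(w)}>\eps$, replace $w$ by $w+hx$. By~\eqref{eq:smooth}, each step lowers $\Phi(w)-\inner wb$ by more than $\eps^2/\{2(s-1)\}$. This quantity starts at zero and is at least $-1/2$. The process therefore stops within $(s-1)/\eps^2$ steps.
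\end{proof}

\subsection{The preference list}

The following construction never inspects $\M$.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: Preferences from an $(\eps,K)$-factorization}
\begin{enumerate}[leftmargin=1.5em,itemsep=0.1em]
\item Put $\zeta=(\eps/K)^s$. Let $\Lambda$ initially contain the vertices of $\Delta_m$.
\item For each target $R$, set $d_i=D(P_i,R)$. Perform Steps 3--4 for every scale $\sigma=\zeta d_l(1+\eps)^n$ with $d_l>0$ and integer $0\le n\le\lceil2\log(1/\zeta)/\log(1+\eps)\rceil$.
\item For $j=1,2$, apply Lemma~\ref{lem:net} at accuracy $\eps/K$ to the vectors $A_j(P_i)/\{K(d_i+\sigma)^{1/s_j}\}$, $i\le m$. Call the resulting set $V_j$.
\item For each $(v^1,v^2)\in V_1\times V_2$, form
\[
y_i=d_i+\sigma+K\sum_{j=1}^2(d_i+\sigma)^{1/s_j}\sigma^{1/s_j'}v_i^j .
\]
If all $y_i$ are positive, add the preference $\lambda\propto(1/y_i)_i$ to $\Lambda$.
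\end{enumerate}
\end{minipage}}
\end{center}

\begin{proposition}[Guarantee of Algorithm 1]
\label{prop:list}
Let $f$ be tame and have an $(\eps,K)$-factorization, where $\eps\le\eps_0(f)$. For $m\ge2$, the list satisfies $|\Lambda|\le m^{CK^2/\eps^2}$. For every family $\M$ and every $\rho\ge1$, any distributions $Q_\lambda$ with
\begin{equation}
T_\lambda(Q_\lambda)\le\rho\inf_{\M}T_\lambda\qquad(\lambda\in\Lambda)
\label{eq:solve}
\end{equation}
form a $\rho(1+C\eps)$-cover of $\M$. They need not belong to $\M$.
\end{proposition}

\begin{proof}
There are $m$ anchors $R$ and $O(m\eps^{-1}\log(K/\eps))$ scales for each anchor. Each scale contributes at most $(2m+1)^{CK^2/\eps^2}$ preferences. This gives the size bound.

Fix $Q\in\M$. Let $R$ be a target that minimizes $D(P_i,Q)$, and put $\delta=D(R,Q)$. By~\eqref{eq:tame}, $d_i\le\kappa\{F_i(Q)+\delta\}\le2\kappa F_i(Q)$. Hence
\begin{equation}
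d_i+\delta\le(2\kappa+1)F_i(Q)\qquad\text{for all }i.
\label{eq:anchor}
\end{equation}

\emph{Case 1: $\zeta\delta<d_l<\delta/\zeta$ for some $l$.} Step 2 then includes a scale with $\delta\le\sigma\le(1+\eps)\delta$. By~\eqref{eq:norms}, $B_j(Q)/\sigma^{1/s_j'}$ lies in the unit ball. Choose $v^j\in V_j$ for this vector. Each pairing in~\eqref{eq:factor} is then approximated within $\eps(d_i+\sigma)$, so
\[
|y_i-F_i(Q)|\le\eps\delta+2\eps(d_i+\sigma)+\eps(d_i+\delta)\le6\eps(d_i+\delta)\le C\eps F_i(Q).
\]
Since $\delta>0$, all $y_i$ are positive for small $\eps$. For the corresponding preference, \eqref{eq:solve} gives
\[
F_i(Q_\lambda)\le\rho\,y_i\max_l\frac{F_l(Q)}{y_l}\le\rho\,\frac{1+C\eps}{1-C\eps}\,F_i(Q).
\]

\emph{Case 2: each $i$ has $d_i\le\zeta\delta$ or $d_i\ge\delta/\zeta$.} This includes $\delta=0$. Since $1/s_j$ and $1/s_j'$ are at least $1/s$,
\[
Kd_i^{1/s_j}\delta^{1/s_j'}\le K\zeta^{1/s}(d_i+\delta)=\eps(d_i+\delta).
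\]
Equations~\eqref{eq:factor}--\eqref{eq:norms} give $F_i(Q)\ge(1-3\eps)(d_i+\delta)$. Let $\lambda$ be the vertex that selects $R$. Then $D(R,Q_\lambda)\le\rho\delta$, and the same equations give $F_i(Q_\lambda)\le\rho(1+3\eps)(d_i+\delta)$. Thus $Q_\lambda$ covers $Q$.
\end{proof}

Case 2 removes the dependence on the range of the objectives. When no target lies near the scale of $Q$, the best fit to $R$ alone is already good for every target.

\section{Coverage guarantees}
\label{sec:guarantees}

\subsection{The dichotomy}

\begin{theorem}[Polynomial or exponential]
\label{thm:dichotomy}
Let $f$ be convex and not affine, normalized as in Section~\ref{sec:problem}.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $f$ is tame, then for each $\eps\in(0,1)$ there is $k=k(f,\eps)$ with
\[
N_f(m,1+\eps)\le m^k\qquad(m\ge2).
\]
Moreover, the targets alone determine a list $\Lambda$ of at most $m^k$ preferences such that, for every $\M$ and $\rho\ge1$, any solutions of~\eqref{eq:solve} form a $\rho(1+\eps)$-cover of $\M$.
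\item If $f$ is not tame, then
\[
N_f(m,c)\ge\binom m{\lfloor m/2\rfloor}\qquad(c\ge1,\ m\ge2).
\]
This holds for a finite family on $m+1$ points on which each objective takes only two values.
\item If $f$ is not tame and vanishes only at one, then for every $c\ge1$ the worst-case size of a $c$-cover of the family of \emph{all} distributions grows faster than every power of $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Theorem~\ref{thm:factor} and Proposition~\ref{prop:list} give the list, after rescaling $\eps$. Suppose that $\M$ is closed. If $\inf_\M T_\lambda=0$, then~\eqref{eq:tame} shows that all targets of positive weight coincide, and closedness shows that the infimum is attained. So~\eqref{eq:solve} can be met inside $\M$ for every $\rho>1$. Use accuracy $\eps/3$ and $\rho=1+\eps/3$.

(b) Fix $c$ and an integer $k\ge1$. Since~\eqref{eq:tame} fails for every $\kappa$, there are $p,q,r,Y>0$ with
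\[
2cy<Y<\varphi(p,r),\qquad y:=\varphi(p,q)+(k-1)\varphi(r,q).
\]
These numbers do not depend on $m$. Work on $\{0,1,\ldots,m\}$ with a small $\tau>0$. For $1\le x\le m$ and each $k$-subset $S\subseteq[m]$, put
\[
P_i(x)=\begin{cases}\tau p,&x=i,\\ \tau r,&x\ne i,\end{cases}\qquad
Q_S(x)=\begin{cases}\tau q,&x\in S,\\ \tau r,&x\notin S.\end{cases}
\]
The remaining mass goes to the point $0$.

Let $i\in S$. The points $1,\ldots,m$ contribute $\tau y$ to $F_i(Q_S)$. With $h=f'(1+)\ge0$, we have $f(u)\ge h|u-1|$ everywhere and $f(u)=h|u-1|+o(|u-1|)$ near one. The point $0$ therefore contributes
\[
h\tau|(p-q)+(k-1)(r-q)|+o(\tau)\le\tau y+o(\tau).
\]
For small $\tau$, it follows that
\begin{equation}
cF_i(Q_S)\le\tau Y\quad(i\in S),\qquad F_i(Q_S)\ge\tau\varphi(p,r)>\tau Y\quad(i\notin S).
\label{eq:gadget}
\end{equation}
If $S'\ne S$, any $i\in S\setminus S'$ shows that $Q_{S'}$ does not cover $Q_S$. Take $k=\lfloor m/2\rfloor$ and $\M=\{Q_S\}$. By symmetry, $F_i(Q_S)$ depends only on whether $i\in S$.

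(c) Keep $k$ fixed. For any distribution $Q'$, put
\[
U=\{x\in[m]:\varphi(p,Q'(x)/\tau)\le Y\}.
\]
If $Q'$ covers $Q_S$, then~\eqref{eq:gadget} and $\varphi\ge0$ give $S\subseteq U$ and
\[
\sum_{x\in[m]\setminus\{i\}}\varphi(r,Q'(x)/\tau)\le Y\qquad(i\in S).
\]
The set $\{t:\varphi(p,t)\le Y\}$ avoids a neighborhood of $r$. Since $\varphi(r,\cdot)$ is convex and vanishes only at $r$, it is at least some $\theta>0$ on this set. Hence $|U|\le n:=\lfloor1+Y/\theta\rfloor$, where $n$ does not depend on $m$. Every cover has at least $\binom mk/\binom nk$ elements. The integer $k$ was arbitrary.
\end{proof}

Thus subexponential covers for one constant factor imply polynomial covers for every factor above one. The triangle inequality alone does not give this. Consider a metric space in which targets are at mutual distance $2$, models are at mutual distance $2$, and the distance from $P_i$ to $Q_S$ is $1$ for $i\in S$ and $3$ otherwise. With $|S|=\lfloor m/2\rfloor$, every factor below $3$ requires all the models. Theorem~\ref{thm:factor} excludes such behavior for tame $f$-divergences.

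\subsection{The optimal degree}

The next lemma serves both heavy-tailed generators and KL. A \emph{$(c,\eta)$-cover} is defined as a $c$-cover, with the weaker requirement $F_i(Q')\le cF_i(Q)+\eta$.

\begin{lemma}[Point targets]
\label{lem:points}
Let $f(0+)<\infty$, and put $\ell(x)=xf(1/x)+(1-x)f(0+)$. Suppose that $1\le k\le m$, $0<\theta<1$, $c\ge1$, $\eta\ge0$, and $\ell(\theta)>c\ell(1/k)+\eta$. There are $m$ targets and a finite family on $[m]$ for which every $(c,\eta)$-cover, by arbitrary distributions, has at least $\binom mk/\binom{\lfloor1/\theta\rfloor}k$ elements.
\end{lemma}

\begin{proof}
Let $U_S$ be uniform on $S$. Take $P_i=(1-\tau)\delta_i+\tau U_{[m]}$ and $Q_S=(1-\tau)U_S+\tau U_{[m]}$ for $|S|=k$. As $\tau\to0$, we have $F_i(Q_S)\to\ell(1/k)$ for $i\in S$. For any $Q'$, Jensen's inequality gives
\[
F_i(Q')\ge\varphi(P_i(i),x)+\varphi(1-P_i(i),1-x),\qquad x=Q'(i).
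\]
The right side is convex in $x$, nonnegative, and zero at $x=P_i(i)$, which exceeds $\theta$ for small $\tau$. For $x\le\theta$ it is therefore at least its value at $\theta$, and this value tends to $\ell(\theta)$. So, for small $\tau$, a distribution that covers $Q_S$ gives mass above $\theta$ to each point of $S$. It has at most $\lfloor1/\theta\rfloor$ such points.
\end{proof}

\begin{theorem}[Optimal degree]
\label{thm:degree}
As $\eps\to0$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Every nonaffine convex generator has $\deg_f(\eps)\ge1/(2\eps^2)-2$.
\item For total variation, for the squared Hellinger distance, and under Assumption~\ref{ass:tails} with $\beta>1/2$, we have $\deg_f(\eps)\asymp\eps^{-2}$.
\item Under Assumption~\ref{ass:tails} with $\beta<1/2$, if also $f''(u)\gtrsim u^{-1-\beta}$ for large $u$, then $\deg_f(\eps)\asymp\eps^{-1/\beta}$.
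\end{enumerate}
In particular, JS has degree $\Theta(\eps^{-2})$, and the forward $\alpha$-divergence with $|\alpha|<1$ has degree $\Theta(\eps^{-\max\{2,2/(1+\alpha)\}})$.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:cost} and~\ref{prop:list}, used as in Theorem~\ref{thm:dichotomy}(a), give the upper bounds.

For (a), let $\mu$ be uniform on $\{-1,1\}^m$, with coordinates $\xi_i$. Choose $\tau\in(0,1)$ such that
\[
g:=\tfrac12\{\varphi(1+\tau,1-\tau)+\varphi(1-\tau,1+\tau)\}>0.
\]
Let $k$ be the largest odd integer not exceeding $1/(2\eps^2)$. For $|S|=k$, let $\xi_S$ be the majority of the coordinates in $S$. Use the densities $p_i=1+\tau\xi_i$ and $q_S=1+\tau\xi_S$. By symmetry under a global sign change, $F_i(Q_S)=g\,\mu(\xi_i\ne\xi_S)$. This equals $g/2$ for $i\notin S$ and $g(1-c_k)/2$ for $i\in S$, where
\[
c_k=2^{-(k-1)}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}}\ge\eps .
\]
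Since $(1+\eps)(1-c_k)<1$, no $Q_S$ covers another. Hence $N_f(m,1+\eps)\ge\binom mk$. This also gives the lower bound in (b).

For (c), convexity gives $f(k)/k\le f'(k)$, so for large $k$,
\[
\ell(0+)-\ell(1/k)\ge f'(\infty)-f'(k)\gtrsim k^{-\beta}.
\]
Thus $\ell(0+)>(1+\eps)\ell(1/k)$ for some integer $k\asymp\eps^{-1/\beta}$. Choose $\theta$, independently of $m$, with $\ell(\theta)>(1+\eps)\ell(1/k)$. Lemma~\ref{lem:points} with $\eta=0$ gives $\deg_f(\eps)\ge k$.
\end{proof}

\subsection{Weighted sums with few targets}

The solver of \citet{tang2026} handles weighted sums, and each of its true-objective evaluations visits every target. For coverage, weighted sums of boundedly many targets are enough. For $I=(i_1,\ldots,i_k)\in[m]^k$, put $F_I=k^{-1}\sum_{t}F_{i_t}$.

\begin{theorem}[Coverage from few-target problems]
\label{thm:sparse}
Let $f$ be tame and have an $(\eps,K)$-factorization, where $\eps\le\eps_0(f)$. Let $m\ge2$ and $k=\lceil K^2/\eps^2\rceil$. For each $I\in[m]^k$, suppose that $Q_I\in\M$ satisfies $F_I(Q_I)\le(1+\eps)\inf_\M F_I$.
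\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For every $\lambda\in\Delta_m$, some $I$ satisfies $F_\lambda(Q_I)\le(1+C\eps)\inf_\M F_\lambda$.
\item At most $m^{Ck}$ mixtures of the $Q_I$ form a $(1+C\eps)$-cover of $\M$. The weights of each mixture solve a linear program in the values $F_i(Q_I)$. If $\M$ is convex, this cover lies in $\M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $R$ minimize $F_\lambda$ among the targets, and put $W=F_\lambda(R)$. For every $Q$, the relaxed triangle inequality gives
\begin{equation}
W\le\sum_{i,l}\lambda_i\lambda_lD(P_i,P_l)\le2\kappa F_\lambda(Q),\qquad
D(R,Q)\lesssim W+F_\lambda(Q)\lesssim F_\lambda(Q).
\label{eq:variance}
\end{equation}
Draw the entries of $I$ independently from $\lambda$, and set
\[
Z_j=\frac1k\sum_tA_j(P_{i_t})-\sum_i\lambda_iA_j(P_i).
\]
We have $\mathbb EF_I(R)=W$. Apply~\eqref{eq:smooth} to successive partial sums of $Z_j$. The linear terms have mean zero, so~\eqref{eq:norms} and Jensen's inequality give
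\[
\mathbb E\norm{Z_j}_{s_j}^2\le4(s_j-1)K^2W^{2/s_j}/k .
\]
By Markov's inequality, some $I$ satisfies $F_I(R)\le4W$ and $\norm{Z_j}_{s_j}\lesssim\eps W^{1/s_j}$ for both $j$.

Average~\eqref{eq:factor} over $I$ and over $\lambda$, and subtract. With~\eqref{eq:norms} and~\eqref{eq:variance}, this gives, for all $Q$,
\begin{equation}
\bigl|F_\lambda(Q)-F_I(Q)-\{W-F_I(R)\}\bigr|\le C\eps F_\lambda(Q).
\label{eq:aggregate}
\end{equation}
Also $F_I(Q)\lesssim F_I(R)+D(R,Q)\lesssim F_\lambda(Q)$. Hence, for every $Q\in\M$,
\[
(1-C\eps)F_\lambda(Q_I)\le(1+\eps)F_I(Q)+W-F_I(R)\le(1+C'\eps)F_\lambda(Q).
\]

(b) Take the list $\Lambda$ from Algorithm 1. For $\lambda\in\Lambda$, the minimax theorem and (a) give
\[
\min_\pi\max_i\lambda_i\sum_I\pi_IF_i(Q_I)
=\max_{w\in\Delta_m}\min_I\sum_iw_i\lambda_iF_i(Q_I)\le(1+C\eps)\inf_\M T_\lambda,
\]
where $\pi$ ranges over probability vectors on $[m]^k$. The left side is a linear program. Each $F_i$ is convex, so an optimal mixture $\sum_I\pi_IQ_I$ satisfies~\eqref{eq:solve} with $\rho=1+C\eps$. Apply Proposition~\ref{prop:list}.
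\end{proof}

For an $\alpha$-divergence with $|\alpha|<1$, exact aggregation \citep{tang2026} turns each $F_I$ into a constant plus a positive multiple of one divergence. Exact projections of polynomially many barycenters, each built from $k$ targets, therefore generate a cover by mixtures.

\section{Extension to the KL divergence}
\label{sec:kl}

KL falls on the exponential side of Theorem~\ref{thm:dichotomy}. Its two orientations separate once the family is convex and contains the targets, and a fixed additive slack is allowed.

\begin{theorem}[KL covers]
\label{thm:kl}
Fix $c>1$ and $\eta>0$. There are $c_1,c_2>0$, depending only on $c$ and $\eta$, such that the following hold for all large $m$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For $F_i(Q)=\KL(P_i\|Q)$, every convex family that contains the targets contains a $(c,\eta)$-cover of size at most $\exp(c_2m^{1/c}\log m)$.
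\item For these objectives and some targets, every $(c,\eta)$-cover of the family of all distributions has size at least $\exp(c_1m^{1/c})$.
\item For $F_i(Q)=\KL(Q\|P_i)$ and some targets, every $(c,\eta)$-cover of the family of all distributions has size at least $\exp(c_1m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $\Gamma\ge e$, define the clipped divergence
\[
G_\Gamma(P,Q)=\int p\log\min\{p/q,\Gamma\}\dd\mu=\int q\,g_\Gamma(p/q)\dd\mu\le\KL(P\|Q),
\]
where $g_\Gamma(u)=u\log\min\{u,\Gamma\}-u+1\ge0$. Put $t=1-e^{-\eta/2}$, $H=m/t$, and $\Gamma=e(H/e)^{1/c}$. For $m\ge3$ we have $e\le\Gamma\le H$ and $\log H-1=c(\log\Gamma-1)$. For $u\le\Gamma$, the functions $g_H$ and $g_\Gamma$ agree. For $u\ge\Gamma$, we have $g_H(u)\le u(\log H-1)+1\le cg_\Gamma(u)$. Hence $G_H\le cG_\Gamma$.

With $x=\log(\Gamma q/p)$, Fourier inversion gives
\[
p\log\min\{p/q,\Gamma\}=p\log\Gamma-\sqrt{\Gamma pq}\;x_+e^{-x/2},\qquad
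x_+e^{-x/2}=\int_\R\frac{e^{\mathrm i\xi x}}{2\pi(1/2+\mathrm i\xi)^2}\dd\xi .
\]
The last integrand has $L^1$ norm one, and $e^{\mathrm i\xi x}=\Gamma^{\mathrm i\xi}p^{-\mathrm i\xi}q^{\mathrm i\xi}$. Taking real parts, we obtain
\[
G_\Gamma(P,Q)=\log\Gamma-\sqrt\Gamma\,\inner{A(P)}{B(Q)}
\]
for unit vectors $A(P),B(Q)$ in a real $L^2$ space. Apply Lemma~\ref{lem:net} at accuracy $\eta/(4c\sqrt\Gamma)$. Assign each model to a net point that approximates it, and keep one model from each nonempty class. At most $(2m+1)^{\lceil16c^2\Gamma/\eta^2\rceil}$ models are kept. For every $Q\in\M$, one of them, $\widehat Q$, satisfies
\[
G_\Gamma(P_i,\widehat Q)\le\KL(P_i\|Q)+\eta/(2c)\qquad\text{for all }i.
\]
Let $Q'=(1-t)\widehat Q+(t/m)\sum_iP_i\in\M$. Since $q'\ge(1-t)\max\{\hat q,p_i/H\}$,
\[
\KL(P_i\|Q')\le G_H(P_i,\widehat Q)+\eta/2\le cG_\Gamma(P_i,\widehat Q)+\eta/2\le c\KL(P_i\|Q)+\eta .
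\]
Finally, $\Gamma=O(m^{1/c})$ for fixed $c$ and $\eta$.

(b) For KL, $\ell(x)=\log(1/x)$. Apply Lemma~\ref{lem:points} with $\theta=2/m$ and the largest integer $k$ such that $c\log k+\eta<\log(m/2)$. This $k$ is of order $m^{1/c}$, and $\binom mk/\binom{\lfloor m/2\rfloor}k\ge2^k$.

(c) Use product distributions on $\{0,1\}^m$. Under $P_i$, coordinate $i$ has mean $\tau$ and the others have mean $1/2$. Under $Q_S$, with $|S|=k$, the coordinates in $S$ have mean $\tau$ and the others have mean $1/2$. Then $\KL(Q_S\|P_i)\le k\log2$ for $i\in S$.

Put $Y=ck\log2+\eta$. Suppose that $Q'$ covers $Q_S$ and has coordinate means $x_j$. Write $\operatorname{kl}$ for the binary divergence. Subadditivity of entropy gives
\[
\operatorname{kl}(x_i\|\tau)+\sum_{j\ne i}\operatorname{kl}(x_j\|\tfrac12)\le\KL(Q'\|P_i)\le Y\qquad(i\in S).
\]
For small $\tau$, the first term forces $x_i\le1/4$ on $S$. Since $\operatorname{kl}(\frac14\|\frac12)>1/8$, at most $1+8Y$ coordinates have $x_j\le1/4$. Take the largest $k$ with $1+8Y\le m/2$. It is of order $m$, and every cover has at least $\binom mk/\binom{\lfloor m/2\rfloor}k\ge2^k$ elements.
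\end{proof}

\begin{table}[ht]
\centering\small
\caption{Worst-case cover sizes as $m\to\infty$. The last two rows allow a fixed additive slack.}
\begin{tabular}{@{}llll@{}}
\toprule
Divergence&Family&Factor&Size\\
\midrule
JS, Hellinger, total variation&Any closed&$1+\eps$&$m^{\Theta(\eps^{-2})}$\\
Forward $\alpha$, $|\alpha|<1$&Any closed&$1+\eps$&$m^{\Theta(\eps^{-\max\{2,2/(1+\alpha)\}})}$\\
Any non-tame generator&Some finite&Any $c$&At least $\binom m{\lfloor m/2\rfloor}$\\
Forward KL&All distributions&$c>1$&$\exp(m^{1/c+o(1)})$\\
Reverse KL&All distributions&$c>1$&$\exp(\Omega(m))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and conclusion}

One inequality on the generator decides whether~\eqref{eq:moo} has polynomial Pareto covers. The choice of divergence therefore matters in opposite ways for the two tasks. KL aggregates exactly for a single preference, yet its front can need exponentially many representatives. JS lacks that aggregation identity, yet its entire front always has a polynomial cover. Bounded $\alpha$-divergences have both properties.

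\paragraph{Computational scope.}
The upper bounds count scalarized problems and assume that each is solved to near-global optimality. Stationary points do not suffice on a nonconvex family. The exponents are large for small $\eps$, and Theorem~\ref{thm:degree} shows that this is unavoidable in the worst case. No claim about practical running time is made.

\paragraph{Remaining questions.}
The lower bound $\eps^{-2}$ uses a nonconvex family, so convex families may have smaller degree. Theorem~\ref{thm:degree} does not treat general generators at the borderline $\beta=1/2$. The bounds for forward KL differ by a factor $\log m$ in the exponent.

\appendix

\section{Proofs for tame generators}
\label{app:tame}

\subsection{Proof of Proposition~\ref{prop:criterion}}

On $[0,1)$ the function $\omega$ is convex and nondecreasing, with $\omega(0)=0$. For $p\le q$, we have $\varphi(p,q)=q\,\omega((q-p)/q)$.

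Assume~\eqref{eq:tame}. Taking $q=p$ gives the first inequality in~\eqref{eq:criterion}. Taking $(p,q,r)=((1-t)^2,1-t,1)$ gives
\begin{equation}
\omega(2t-t^2)\le\kappa(1+\kappa)\,\omega(t)\qquad(0<t<1).
\label{eq:iterate}
\end{equation}
The iterates of $t\mapsto2t-t^2$ tend to one. If $\omega$ had a positive zero, it would therefore vanish identically, and so would $f$. Thus $f$ vanishes only at one.

Next take $(p,q,r)=(u,\theta,1)$ with $u<\theta=1/(2\kappa)$. Since $f$ is nonincreasing on $(0,1]$,
\[
f(u)\le\kappa\theta f(u/\theta)+\kappa\varphi(1,\theta)\le\tfrac12f(u)+\kappa\varphi(1,\theta).
\]
Hence $f(0+)<\infty$, and $f'(\infty)<\infty$ follows from $f(u)\lesssim uf(1/u)$. For $t\le1/4$ we have $1-(1-t)^4\ge2t$, so two uses of~\eqref{eq:iterate} give $\omega(2t)\lesssim\omega(t)$. For $1/4<t<1/2$, use $\omega(2t)\le f(0+)\lesssim\omega(1/4)$. This proves~\eqref{eq:criterion}.

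Conversely, assume~\eqref{eq:criterion}. Its first inequality gives $\varphi\asymp\psi$, where $\psi(p,q)=\varphi(\min\{p,q\},\max\{p,q\})$. The value of $\psi$ increases with the interval between its arguments. Let $r<p$, and put $h=(p+r)/2$ and $t=(p-r)/(2p)$. If $q\le h$, then $\psi(p,q)\ge\psi(p,h)=p\,\omega(t)$. If $q\ge h$, then $\psi(r,q)\ge\psi(r,h)\ge p\,\omega(t)/2$. Since $\psi(p,r)=p\,\omega(2t)\lesssim p\,\omega(t)$, inequality~\eqref{eq:tame} follows.

It remains to check the properties of the extended function $\omega$. The ratio $\omega(t)/t$ is nondecreasing by convexity on $[0,1]$ and is constant afterwards. In particular $\omega(t)\asymp t$ for $t\ge1/2$, so the doubling bound holds for all $t$. The estimate for $\varphi$ in~\eqref{eq:omega} follows from $\varphi\asymp\psi$ and $\omega(t)\le tf(0+)$. For $u\le1$, we have $f(u)=\omega(1-u)$. For $u>1$, we have $f(u)\asymp u\,\omega((u-1)/u)$. This is comparable to $\omega(u-1)$ by doubling when $u\le2$, and both are comparable to $u$ when $u>2$. \hfill$\square$

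\subsection{Proof of Lemma~\ref{lem:continuity}}

We first show that
\begin{equation}
\varphi(p,q)\le(1+\eps)\varphi(p',q)+C_\eps\varphi(p,p').
\label{eq:onesided}
\end{equation}
Fix a small $\theta\in(0,1/2)$.

Suppose that $|p-p'|\le\theta p'/2$. Then $p''=p'+(p-p')/\theta$ is positive and $p=(1-\theta)p'+\theta p''$. Convexity and the relaxed triangle inequality give
\[
\varphi(p,q)\le\varphi(p',q)+\theta\varphi(p'',q)\le(1+C\theta)\varphi(p',q)+C\theta\varphi(p'',p').
\]
By~\eqref{eq:omega} and repeated doubling,
\[
\varphi(p'',p')\asymp p'\omega\Bigl(\frac{|p-p'|}{\theta p'}\Bigr)\lesssim_\theta\varphi(p,p').
\]

Suppose instead that $|p-p'|>\theta p'/2$, and put $M=\max\{p,p'\}$. Then $|p-p'|\ge\theta M/3$, so $\varphi(p,p')\gtrsim_\theta M$. If $q\le M/\theta$, then $\varphi(p,q)\lesssim M/\theta\lesssim_\theta\varphi(p,p')$. If $q>M/\theta$, then
\[
\varphi(p,q)\le qf(0+)\le\frac{f(0+)}{f(\theta)}\,\varphi(p',q).
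\]
Choosing $\theta$ small enough proves~\eqref{eq:onesided}.

Exchanging $p$ and $p'$, and using $\varphi(p',p)\asymp\varphi(p,p')$, gives the first inequality of the lemma. For the second, apply the first to the tame generator $uf(1/u)$, whose integrand is $\varphi(q,p)$. \hfill$\square$

\section{Proof of the explicit factorization bounds}
\label{app:cost}

We prove Proposition~\ref{prop:cost}.

\paragraph{Exact cases.}
For Hellinger and total variation, use
\begin{align*}
(\sqrt p-\sqrt q)^2-(\sqrt p-\sqrt r)^2-(\sqrt r-\sqrt q)^2&=-2(\sqrt p-\sqrt r)(\sqrt q-\sqrt r),\\
|p-q|-|p-r|-|r-q|&=-2\int_0^\infty(\mathbf1_{t<p}-\mathbf1_{t<r})(\mathbf1_{t<q}-\mathbf1_{t<r})\dd t .
\end{align*}
After integration against $\mu$, both are $L^2$ pairings that satisfy~\eqref{eq:norms} with $K=2$.

\paragraph{Splitting the generator.}
Under Assumption~\ref{ass:tails}, both $f(0+)=\int_0^1uf''(u)\dd u$ and $f'(\infty)=\int_1^\infty f''(u)\dd u$ are finite. Since $f''(1)>0$, we have $\varphi(p,q)\asymp(\sqrt p-\sqrt q)^2$. In particular, $f$ is tame.

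Put $w(t)=e^{2t}f''(e^t)$. Let $\chi:\R\to[0,1]$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $T\ge1$, define
\[
w_-(t)=\chi(t)w(t),\qquad w_+(t)=\{1-\chi(t)\}\chi(t-T)w(t).
\]
Let $f_\pm$ satisfy $u^2f_\pm''(u)=w_\pm(\log u)$ and $f_\pm(1)=f_\pm'(1)=0$. The difference $f-f_--f_+$ vanishes for $u\le e^T$. For larger $u$,
\[
0\le f(u)-f_-(u)-f_+(u)\le u\int_{e^T}^\infty f''(v)\dd v\lesssim e^{-\beta T}f(u).
\]
By tameness, replacing $f$ with $f_-+f_+$ in $D(P,Q)-D(P,R)-D(R,Q)$ causes an error at most $Ce^{-\beta T}\{D(P,R)+D(R,Q)\}$. Choose $T$ with $e^{-\beta T}\asymp\eps$ so that this meets~\eqref{eq:factor}.

\paragraph{Fourier representation.}
Set $s=\max\{2,2/\gamma\}$, $a_-=1/s$, and $a_+=1/2$. The Fourier transform of a function $h$ has $L^1$ norm at most a constant times $\norm h_2+\norm{h'}_2$. Applying this to $e^{-a_\pm t}w_\pm(t)$ gives finite complex measures $\nu_\pm$ with
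\[
w_\pm(t)=\int e^{(a_\pm+\mathrm i\xi)t}\dd\nu_\pm(\xi),\qquad
\norm{\nu_-}\lesssim1,\qquad\norm{\nu_+}^2\lesssim\int_0^{T+1}e^{(1-2\beta)t}\dd t .
\]
The last integral is $O(1)$ for $\beta>1/2$ and $O(\eps^{2-1/\beta})$ for $\beta<1/2$. It remains to factor each piece with $K\lesssim\norm{\nu_\pm}$.

Fix one piece, omit its sign, and write $z=a+\mathrm i\xi$. Its integrand $\tilde\varphi$ vanishes on the diagonal and has mixed derivative $-\int p^{z-1}q^{-z}\dd\nu$. Hence
\[
\tilde\varphi(p,q)-\tilde\varphi(p,r)-\tilde\varphi(r,q)=-\int UV\dd\nu,\qquad
U=\int_r^px^{z-1}\dd x,\qquad V=\int_r^qy^{-z}\dd y .
\]
Here $|U|\le|p^a-r^a|/a$ and $|V|\le|q^{1-a}-r^{1-a}|/(1-a)$.

\paragraph{Norm bounds.}
For the positive piece, $a=1/2$, so $|U|\le2|\sqrt p-\sqrt r|$ and $|V|\le2|\sqrt q-\sqrt r|$. This is an $L^2$ pairing.

For the negative piece, $a=1/s\le1/2$. Write
\[
UV=(r^{1/2-a}U)\,(r^{a-1/2}V\mathbf1_{q\le4r})+U\,(V\mathbf1_{q>4r}).
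\]
The first product is an $L^2$ pairing, because
\[
r^{1/2-a}|p^a-r^a|\le|\sqrt p-\sqrt r|,\qquad
r^{a-1/2}|q^{1-a}-r^{1-a}|\le3|\sqrt q-\sqrt r|\quad(q\le4r).
\]
The second pairs $L^s$ with $L^{s'}$, because $s'=1/(1-a)$ and
\[
|p^a-r^a|^s\le(\sqrt p-\sqrt r)^2,\qquad
|q^{1-a}-r^{1-a}|^{s'}\le q\le4(\sqrt q-\sqrt r)^2\quad(q>4r).
\]
Integrate each pairing against $\mu\otimes|\nu|/\norm\nu$, absorbing the mass and phase of $\nu$ into the factor that depends on $p$. Separate real and imaginary parts, and combine the two $L^2$ pairings in a direct sum. Since $D(P,R)\asymp\int(\sqrt p-\sqrt r)^2\dd\mu$, this gives~\eqref{eq:factor}--\eqref{eq:norms} with $K\lesssim1+\norm{\nu_+}$. \hfill$\square$

\end{document}
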